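# A Zador Theorem for Regression Clustering over All Classifications, with the Exact Constant for Discrete Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest residual attainable by $k$ regression hyperplanes is studied as $k$ increases, for a response with a conditional density and a suitable moment. For every discrete design, we show that the $r$th mean of this residual is asymptotic to $c_rJ_r/k$, where $c_r$ is explicit and $J_r$ is given by a convex program over random coefficient models. For general designs the formula holds up to an explicit factor, and it can fail for continuous designs. It follows that the Huber criterion of Rao, Wu, and Shao, minimized over all classifications with penalty $kA_n$ and no cap on $k$, selects of the order of $(n/A_n)^{1/3}$ models. With a logarithmic discrepancy, a sufficiently rich discrete design, and regular error densities, the overfitted classification nevertheless recovers the true mixture of regressions.

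## 1. Introduction

Regression clustering divides $n$ observations into classes and fits a linear model to each class. Since Späth [1], this has usually been done by minimizing a total discrepancy over partitions. To choose the number of classes, Shao and Wu [2] and Rao, Wu, and Shao [3] add a penalty whose order lies between $\log\log n$ and $n$.

It is shown in [3] that the true partition eventually beats any one fixed nested sequence of partitions with a wrong number of classes. Remark 4.3 of that paper points out that the argument does not cover all partitions at once, although the criterion is defined by such a minimum. Estimators based on optimized classifications are known to be biased (Bryant and Williamson [4]). To learn what the criterion selects, one must know how the minimized discrepancy decreases with $k$.

For clustering around points, the answer is Zador's theorem (Zador [5], Graf and Luschgy [6, 7]). Recent extensions treat metric measure spaces (Aydin [8]) and Bregman divergences (Boutoille and Pagès [9]). The classical proof cuts the space into small pieces and places the centers in each piece separately. This is impossible for hyperplanes, because each of them is used at every value of the covariates. We know of no sharp result for regression hyperplanes beyond the cases that reduce to scalar quantization.

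Assuming a conditional density and a moment condition, we obtain the following results.

1. For every discrete design, the sharp constant exists and is given by a convex program. For every design, the same program gives the constant up to a factor depending only on the loss (Theorem 4.1).
2. For designs with an absolutely continuous part, and an explicit class of analytic models, the value of the program is attained if and only if the underlying hyperplanes are parallel (Theorem 4.2).
3. For a discrepancy that behaves like $|t|^r$ near zero, the uncapped criterion selects of the order of $(n/A_n)^{1/(r+1)}$ models. The constant is determined for discrete designs (Theorem 5.1).
4. For a mixture with constant proportions and regular errors on a sufficiently rich discrete design, the coefficients fitted with a logarithmic discrepancy converge in distribution to the true mixing law (Theorem 5.2).

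We do not determine the constant for general continuous designs, nor prove that it exists there.

The main step is to construct $k$ hyperplanes whose fitted values are locally evenly spaced at many design points simultaneously, although each hyperplane has only $p$ coefficients. We use Kahn's form [10] of the Frankl–Rödl–Pippenger matching theorem. The task resembles placing nonattacking queens according to a given limiting measure, as in Simkin [11]. Quantile coordinates, random codebooks, and the treatment of the tails are standard in quantization theory [5, 6].

Section 2 fixes the notation and Section 3 states the assumptions. Section 4 treats the population problem, Section 5 the sample problem, and Section 6 two examples. Auxiliary lemmas are collected in the appendix.

## 2. Notation and preliminaries

Let $(X,Y)$ be a random pair with $Y\in\mathbb R$ and $X\in\mathbb R^p$, $p\ge2$. Design points have the form $x=(1,z')'$. The first coordinate of $\beta\in\mathbb R^p$ is its intercept, and the other coordinates form its slope. For a $k$-tuple $B=(\beta_1,\dots,\beta_k)$, with repetitions allowed, put
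$$D_B(x,y)=\min_{s\le k}|y-x'\beta_s|,\qquad \xi_B=kD_B(X,Y).$$

Let $\rho$ be even and nondecreasing on $[0,\infty)$. The smallest total discrepancy over all classifications of $(x_j,y_j)$, $j\le n$, into at most $k$ classes is
$$W_n(k)=\min_{\mathcal C_1,\dots,\mathcal C_k}\sum_{s=1}^k\inf_\beta\sum_{j\in\mathcal C_s}\rho(y_j-x_j'\beta)=\inf_B\sum_{j=1}^n\rho\big(D_B(x_j,y_j)\big).\tag{2.1}$$
The criterion MR-C of [3], with a linear penalty as in the simulations there and without a fixed cap on $k$, selects
$$\hat k_n\in\arg\min_{1\le k\le n}\{W_n(k)+kA_n\}.\tag{2.2}$$

Fix $r\ge0$. Let $\varphi(t)=t^r$ if $r>0$ and $\varphi(t)=\log t$ if $r=0$. Write $\|\xi\|_r=\varphi^{-1}(\mathrm E\varphi(\xi))$, so that $\|\xi\|_0$ is the geometric mean. The population counterpart of (2.1) is
$$e_k=\inf_B\|D_B(X,Y)\|_r .$$

For a probability measure $\nu$ on $\mathbb R^p$, let $\lambda_\nu(x,\cdot)$ be the density of the absolutely continuous part of the law of $x'\beta$ when $\beta\sim\nu$. For each $x$ and almost every $y$,
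$$\lambda_\nu(x,y)=\lim_{t\downarrow0}\frac{\nu\{\beta:|y-x'\beta|\le t\}}{2t},\tag{2.3}$$
which also provides a jointly measurable version. Define
$$\Lambda_\nu=\lambda_\nu(X,Y),\qquad J_r=\inf_\nu\|1/\Lambda_\nu\|_r .\tag{2.4}$$
The functional $\mathrm E\varphi(1/\Lambda_\nu)$ is convex in $\nu$. For $r=0$, minimizing it is population maximum likelihood in the random coefficient model.

Throughout, $V$ is uniform on $(0,1)$ and $\mathcal E$ is standard exponential, both independent of everything else. Put
$$c_r=\|V/2\|_r=\tfrac12(r+1)^{-1/r},\qquad \bar c_r=\|\mathcal E/2\|_r=\tfrac12\Gamma(r+1)^{1/r}.$$
At $r=0$ these are $1/(2e)$ and $e^{-\gamma}/2$, where $\gamma$ is Euler's constant.

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. We will often use the elementary inequality
$$\varphi(a\wedge T)\le\varphi(a\wedge M)+\varphi(T)\mathbf 1\{T>M\},\qquad M\ge1 .\tag{2.5}$$

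## 3. Assumptions

(A) The observations are independent copies of $(X,Y)$. Given $X=x$, the response has a density $f(y\mid x)$, and $\mathrm E|Y|^\alpha<\infty$ for some $\alpha>r$. If $r=0$, then $f$ is bounded.

(B) $r>0$, $\rho$ is even and nondecreasing on $[0,\infty)$, $0\le\rho(t)\le C|t|^r$, and $\rho(t)/|t|^r\to\kappa>0$ as $t\to0$.

(X1) The law of $X$ is carried by a finite or countable set.

(X2) The law of the covariate $z$ has a nonzero absolutely continuous part.

(Z) $A_n\to\infty$ and $A_n/n\to0$.

*Remark 3.1.* Huber's function satisfies (B) with $r=2$ and $\kappa=1/2$. Assumption (A) does not require any cluster structure. It admits Cauchy errors only when $r<1$. For $r=0$, it gives
$$\mathrm P(\xi_B\le u)\le2u\sup f\quad\text{for all }B\text{ and }u>0.\tag{3.1}$$

The last assumption describes models for which (2.4) can be solved explicitly.

(M) $f(y\mid x)=w(x)\lambda_*(x,y)^{1+r}$, where $w(x)$ is a normalizing factor and
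$$\lambda_*(x,y)=\sum_{i=1}^{k_*}\pi_if_i(y-x'\beta_{0i}).$$
Here the $\pi_i$ are positive with sum one, and the $f_i$ are positive continuous densities.

*Remark 3.2.* For $r=0$, (M) is the usual population of $k_0=k_*$ regression models with proportions $\pi_i$ and error densities $f_i$.

For any $r$, let $\nu_*$ be the law obtained by choosing $i$ with probability $\pi_i$ and adding an error with density $f_i$ to the intercept of $\beta_{0i}$. Then $\lambda_*=\lambda_{\nu_*}$. For $r>0$ and any $\nu$, Jensen's inequality gives
$$\int f\lambda_\nu^{-r}dy=w\int\lambda_*(\lambda_\nu/\lambda_*)^{-r}dy\ge w=\int f\lambda_*^{-r}dy .$$
For $r=0$ it gives $\mathrm E\log(\Lambda_\nu/\Lambda_{\nu_*})\le0$. Hence, under (A) and (M),
$$J_r=\|1/\lambda_*(X,Y)\|_r .\tag{3.2}$$

## 4. Limiting behavior of the minimized discrepancy

**Theorem 4.1.** *Suppose that (A) holds. Then $0<J_r<\infty$ and*
$$c_rJ_r\le\liminf_{k\to\infty}ke_k\le\limsup_{k\to\infty}ke_k\le\bar c_rJ_r .$$
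*If (X1) also holds, then*
$$\lim_{k\to\infty}ke_k=c_rJ_r .\tag{4.1}$$

*Proof.* Fix $\delta>0$ with $r(1+\delta)<\alpha$, and put $H(y)=(1+|y|)^{1+\delta}$. Then $\mathrm E\varphi(H(Y))<\infty$. Let $\nu_0$ have slope zero and intercept density $\delta/(2H)$. Taking $\nu=\nu_0$ in (2.4) shows that $J_r<\infty$.

For every $\nu$,
$$\mathrm P(\Lambda_\nu>t)\le\mathrm P\big(f(Y\mid X)>\sqrt t\big)+t^{-1/2},$$
so $J_r>0$ if $r>0$. If $r=0$, positivity follows from $\mathrm E\Lambda_\nu\le\sup f$.

*The lower bound.* Let $h=k^{-1/3}$, and let $U$ be an independent uniform variable on $[-1,1]$. Given $B$, let $\nu_B$ be the law of a uniformly chosen member of $B$ with $h(1+h)U$ added to its intercept. Then
$$\lambda_{\nu_B}(x,y)=\frac{N(x,y)}{2kh(1+h)},\qquad N(x,y)=\#\{s:|y-x'\beta_s|\le h(1+h)\}.$$

Let $u\le k^{1/3}$. Only these $N(X,Y)$ hyperplanes can come within $u/k$ of $Y+hU$, and each does so with conditional probability at most $u/(kh)$. Therefore
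$$\mathrm P\big(kD_B(X,Y+hU)\le u\mid X,Y\big)\le(2u\Lambda_{\nu_B})\wedge1+h .$$
Translation is continuous in $L^1$, so the law of $(X,Y+hU)$ tends to that of $(X,Y)$ in total variation. Thus, uniformly in $B$ and $u\le k^{1/3}$,
$$\mathrm P(\xi_B\le u)\le\mathrm P\big(V/(2\Lambda_{\nu_B})\le u\big)+o(1).$$
Integrate against $d\varphi(u)$ on $(0,M)$, using (3.1) near zero if $r=0$. For fixed $M$, this gives
$$\inf_B\mathrm E\varphi(\xi_B\wedge M)\ge\inf_\nu\mathrm E\varphi\Big(\frac V{2\Lambda_\nu}\wedge M\Big)-o(1).\tag{4.2}$$

For $0<\eta<1$, put $\nu'=(1-\eta)\nu+\eta\nu_0$ and $T=H(Y)/(\eta\delta)$. Then
$$(1-\eta)\frac V{2\Lambda_{\nu'}}\le\frac V{2\Lambda_\nu}\wedge T .$$
By (2.5), the infimum on the right of (4.2) is at least
$$\varphi\big((1-\eta)c_rJ_r\big)-\mathrm E\big[\varphi(T)\mathbf 1\{T>M\}\big].$$
Letting $M\to\infty$ and then $\eta\to0$, we obtain
$$\lim_{M\to\infty}\liminf_{k\to\infty}\inf_B\|\xi_B\wedge M\|_r\ge c_rJ_r .\tag{4.3}$$
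This implies the lower bound.

*The upper bounds.* By Lemma A.2, it suffices to construct, for each $\nu$, tuples $B_k$ such that $\xi_{B_k}$ converges in law on $[0,\infty]$ to the appropriate limit. This limit is $\mathcal E/(2\Lambda_\nu)$ in general, and $V/(2\Lambda_\nu)$ under (X1).

**Case 1.** *The design is arbitrary.* Draw $\beta_1,\dots,\beta_k$ independently from $\nu$. By (2.3), almost surely,
$$\mathrm P(\xi_{B_k}>u\mid X,Y)=\big(1-\nu\{\beta:|Y-X'\beta|\le u/k\}\big)^k\longrightarrow e^{-2u\Lambda_\nu},$$
as required.

**Case 2.** *The design is discrete.* Suppose first that $\nu$ is the convolution of a probability measure with $N(0,\sigma^2I)$. Fix distinct points $x_1,\dots,x_m$ with first coordinate one, where $m\ge2$. Let $G_i$ be the distribution function of $x_i'\beta$, and put
$$U_i(\beta)=G_i(x_i'\beta).$$
Each $G_i$ has a positive continuous density, and each $U_i$ is uniform under $\nu$. We claim the following.

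> There are $k$-tuples $B_k$ such that, for every $i\le m$, the intervals of length $1/k$ centered at the points $U_i(\beta)$, $\beta\in B_k$, cover all but $o(1)$ of $[0,1]$.

Fix $\varepsilon>0$ and positive integers $L$ and $R$. Let $\mu$ be the restriction of $\nu$ to a ball of mass at least $1-\varepsilon$. Any two of the $x_i$ are linearly independent, $\nu$ has a bounded density, and the $G_i'$ are bounded below on compact sets. Hence, under $\mu$, each pair $(U_i,U_l)$ with $i\ne l$ has a density bounded by a constant $K$.

Take $m$ copies of $[0,1)$, called axes. Divide each axis into $k$ equal cells, and each cell into $R$ equal subcells. Group consecutive cells into blocks of $L$, the last block being possibly shorter.

Give each block of each axis an independent uniform phase in $\{1,\dots,R\}$. The *window* of a cell is the subcell whose number is the phase of its block. Let $\chi_i(u)=R$ if $u$ lies in a window of axis $i$, and $\chi_i(u)=0$ otherwise. Then $\mathrm E\chi_i(u)=1$.

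Form a hypergraph whose vertices are the $mk$ cells. An edge $\mathbf a=(a_1,\dots,a_m)$ consists of one cell from each axis, and has weight
$$t(\mathbf a)=k\int\prod_{i=1}^m\mathbf 1\{U_i\in a_i\}\,\chi_i(U_i)\,d\mu .$$
The expected total weight is at least $(1-\varepsilon)k$. For every choice of phases, the edges through two given vertices have total weight at most
$$kR^m\cdot Kk^{-2}=O(1/k).\tag{4.4}$$

Let $d(a)$ be the total weight of the edges through a cell $a$ of axis $i$. Given the phases of that axis, its mean is at most $k\int_a\chi_i(u)\,du=1$.

The values of $\prod_{l\ne i}\chi_l(U_l)$ at two points $\beta,\tilde\beta$ are independent unless $U_l(\beta)$ and $U_l(\tilde\beta)$ share a block for some $l\ne i$. For each $l$, the pairs that share a cell on axis $i$ and a block on axis $l$ have $\mu\otimes\mu$-measure at most $KL/k^2$. Summing the conditional variances over the cells of axis $i$ therefore gives
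$$\sum_a\mathrm E\big(d(a)-1\big)_+^2\le k^2R^{2m}\cdot mKL/k^2=O(1).$$
By the Cauchy–Schwarz inequality, $\sum_a\mathrm E(d(a)-1)_+=O(\sqrt k)$, where the sum now runs over all cells. So the phases can be chosen such that
$$\sum_{\mathbf a}t(\mathbf a)-\sum_a\big(d(a)-1\big)_+\ge(1-\varepsilon)k-O(\sqrt k).\tag{4.5}$$

Visit the vertices in turn. Whenever the current weight through a vertex exceeds one, scale down the edges through it so that it equals one. The result is a fractional matching whose total weight is at least the left side of (4.5).

By (4.4) and Lemma A.1, for large $k$ there are at least $(1-3\varepsilon)k$ disjoint edges of positive weight. For each of them, choose $\beta$ such that $U_i(\beta)$ lies in the window of $a_i$ for every $i$. This gives at most $k$ vectors, which we pad to a $k$-tuple.

Consider one axis, and ignore the first and last cell of each block. The intervals of length $(1-1/R)/k$ centered at the midpoints of the remaining windows are disjoint and lie in $[0,1]$. If a window contains $U_i(\beta)$, its interval lies within $1/(2k)$ of $U_i(\beta)$. The covered length is thus at least
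$$(1-3\varepsilon-2/L-2/k)(1-1/R).$$
As $\varepsilon$, $L$, and $R$ are arbitrary, the claim follows.

By Lemma A.4(ii), $\xi_{B_k}$ converges in law to $V/(2\Lambda_\nu)$ conditionally on each design atom among $x_1,\dots,x_m$. Letting $m$ increase slowly with $k$, so as to exhaust the atoms, gives unconditional convergence.

Finally, let $\nu$ be arbitrary. For each $x$, we have $\lambda_{\nu*N(0,\sigma^2I)}(x,y)\to\lambda_\nu(x,y)$ for almost every $y$ as $\sigma\to0$. Convergence in law on $[0,\infty]$ is metrizable, so a further diagonal choice completes the proof. ∎

The construction uses the freedom of hyperplanes to cross between design points. In a continuous design the crossings are observed, and they can raise the constant.

**Theorem 4.2.** *Suppose that (A), (M), and (X2) hold and that the $f_i$ are real analytic. If all the $\beta_{0i}$ have the same slope, then (4.1) holds. Otherwise,*
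$$\liminf_{k\to\infty}ke_k>c_rJ_r .$$

*Proof.* Suppose that the slopes all equal $b$. Then $Y-z'b$ is independent of $X$, and so has a finite moment of order $\alpha$. Apply Theorem 4.1 to this response with a one-point design. By (3.2), the value of $J_r$ is unchanged. Hyperplanes of slope $b$ with the resulting intercepts give (4.1). This argument does not use (X2).

Now let the slopes differ, and suppose that $\|\xi_{B_k}\|_r\to c_rJ_r$ along a subsequence. We pass to further subsequences freely.

*Step 1: most hyperplanes have evenly spaced neighbors.* Define $u_s(x)$, its order statistics $u_{(j)}(x)$, and $\gamma_k(x)$ as in Lemma A.5. That lemma gives $\mathrm E\gamma_k(X)\to0$. Choose integers $L=L_k\to\infty$ with $L/k\to0$ and $L^2\mathrm E\gamma_k(X)\to0$.

Call $s$ *regular at $x$* if the rank $j$ of $u_s(x)$, with ties broken by index, satisfies $L<j\le k-L$ and
$$\big|k\big(u_{(j+l)}(x)-u_{(j)}(x)\big)-l\big|\le1/L\qquad\text{for all }|l|\le L .$$
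By Markov's inequality, the fraction of irregular indices at $x$ is at most $2L/k+2L^2\gamma_k(x)$. Let $\delta_k\to0$ be the expectation of this bound. Regularity has the following consequence.

(∗) If $s$ is regular at $x$, $t\ne s$, and $k|u_t(x)-u_s(x)|<L-1$, then $k(u_t(x)-u_s(x))$ is within $1/L$ of a nonzero integer.

We may assume that $\sum\delta_k^{1/2}<\infty$ and that $\gamma_k(X)\to0$ almost surely. Then $\gamma_k\to0$ at $p$ linearly independent design points, so the empirical measures of the $B_k$ are tight.

Consequently, we can choose $s=s_k$ such that $\beta_{s_k}$ is bounded and the set $N_k$ of covariate values at which $s_k$ is irregular has probability at most $2\delta_k$. We may assume that $\beta_{s_k}\to\beta$.

*Step 2: a neighbor lies within $O(1/k)$ in coefficient space.* By (X2), there is a set $Q$ of positive Lebesgue measure on which the design law dominates a positive multiple of Lebesgue measure. Apply the weak-type Hardy–Littlewood inequality at level $\delta_k^{1/2}$, and then the Borel–Cantelli lemma. Almost every $z_0\in Q$ has these three properties:

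- it is a density point of $Q$;
- it lies outside $N_k$ for large $k$;
- the maximal function of $\mathbf 1_{N_k\cap Q}$ at $z_0$ tends to zero.

Fix such a point, and put $x_0=(1,z_0')'$. Then $N_k$ occupies a vanishing fraction of any sequence of balls centered at $z_0$ whose radii tend to zero.

Let $t=t_k$ be the index ranked immediately above $s_k$ at $x_0$, and put $v_k=k(\beta_t-\beta_s)$. For every $x$,
$$k\big(u_t(x)-u_s(x)\big)=k\int_{x'\beta_s}^{x'\beta_s+x'v_k/k}\lambda_*(x,y)\,dy .\tag{4.6}$$
At $x_0$ the left side tends to one. Hence $x_0'v_k\to h:=1/\lambda_*(x_0,x_0'\beta)$.

Suppose that the slope $b_k$ of $v_k$ satisfies $|b_k|\to\infty$. In the ball of radius $2h/|b_k|$ about $z_0$, the slab $\{|x'v_k|\le h/2\}$ occupies a fraction bounded away from zero. On that part of the ball, (4.6) is at most $1/2+o(1)$ in absolute value. By (∗), that part lies in $N_k$, which is a contradiction.

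Thus $v_k$ is bounded, and we may assume that $v_k\to v$.

*Step 3: an impossible identity.* Almost every $z\in Q$ lies outside $N_k$ for large $k$. By (∗) and (4.6),
$$\lambda_*(x,x'\beta)\,x'v\in\mathbb Z\setminus\{0\}\qquad\text{for almost every }z\in Q .$$
The left side is real analytic in $z$ and takes some nonzero value on a set of positive measure. It therefore takes that value on all of $\mathbb R^{p-1}$. In particular, $x'v$ never vanishes, so $v$ has slope zero. It follows that $\sum_i\pi_if_i(x'(\beta-\beta_{0i}))$ is constant in $z$.

Remove the terms for which $\beta_{0i}$ has the same slope as $\beta$, as these are constant. At least one term remains, and the remaining terms add up to a positive constant. However, each of them is integrable along any line that is not orthogonal to its slope difference, and some line has this property for all of them. This contradiction proves the theorem. ∎

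## 5. Limiting behavior of the criterion and of the fitted models

**Theorem 5.1.** *Suppose that (A), (B), and (Z) hold, and put $K_n=(n/A_n)^{1/(r+1)}$. Almost surely, $\hat k_n/K_n$ is bounded away from zero and infinity. If (4.1) holds, in particular under (X1), then*
$$\hat k_n\sim\Big(\frac{r\kappa J_r^r}{2^r(r+1)}\cdot\frac n{A_n}\Big)^{1/(r+1)}\quad\text{a.s.}\tag{5.1}$$

*Proof.* Fix $\theta\in(1/(r+1),1)$, and write $\mathrm P_n$ for the sample mean. We first show that, almost surely, every sequence $k=k_n\to\infty$ with $k\le n^\theta$ satisfies
$$\kappa(c_rJ_r)^r\le\liminf\frac{k^rW_n(k)}n\le\limsup\frac{k^rW_n(k)}n\le\kappa\big(\limsup_{l\to\infty}le_l\big)^r .\tag{5.2}$$

By (B), for fixed $M$ and uniformly in $\xi\ge0$,
$$k^r\rho(\xi/k)\ge(\kappa+o(1))(\xi\wedge M)^r .$$
Lemma A.3 and (4.3) now give the first inequality of (5.2).

For the last inequality, take the tuples $B_k'$ and the envelope $T$ of Lemma A.2(ii). Then
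$$\frac{k^rW_n(k)}n\le(\kappa+o(1))\,\mathrm P_n(\xi_{B_k'}\wedge M)^r+C\,\mathrm P_n\big[T^r\mathbf 1\{T>M\}\big].$$
Apply Lemma A.3 and the strong law of large numbers. Then let $M\to\infty$ and $\eta\to0$ through countable sets. This proves (5.2).

We have $K_n\to\infty$ and $nK_n^{-r}=K_nA_n$. By (5.2), the criterion at $\lceil K_n\rceil$ is $O(K_nA_n)$, so $\hat k_n=O(K_n)$. For $k\le\varepsilon K_n$,
$$W_n(k)\ge W_n(\lceil\varepsilon K_n\rceil)\ge\big(\kappa(c_rJ_r)^r\varepsilon^{-r}-o(1)\big)K_nA_n .$$
Such $k$ are therefore excluded when $\varepsilon$ is small.

Suppose that (4.1) holds, and put $\tau=k/K_n$. By (5.2), the criterion divided by $K_nA_n$ equals
$$\kappa(c_rJ_r)^r\tau^{-r}+\tau+o(1),$$
uniformly for $\tau$ in compact subsets of $(0,\infty)$. The limit has a unique minimizer, which gives (5.1). ∎

Thus $\hat k_n$ tends to infinity whatever the true number of models may be. The next theorem shows that an overfitted classification can still reveal that number.

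**Theorem 5.2.** *Suppose that (A) and (M) hold with $r=0$, and that (X1) holds. Assume also one of the following conditions.*

*(a) The design atoms $z$ are not all zeros of one nonzero polynomial, and each $f_i$ has a finite moment generating function near zero.*

*(b) The design atoms are dense in $\mathbb R^{p-1}$.*

*Let $k=k_n\to\infty$ with $k\le n^\theta$ for some $\theta<1$. Let $\hat B=(\hat\beta_1,\dots,\hat\beta_k)$ minimize (2.1) for $\rho(t)=\log(|t|\vee k^{-2})$. Then, almost surely,*
$$\frac1k\sum_{s=1}^k\delta_{\hat\beta_s}\longrightarrow\nu_*\quad\text{weakly}.$$

*Proof.* A minimizer exists because the discrepancy of each class is continuous and coercive in its vector of fitted values. The tuple $\hat B$ minimizes $\mathrm P_n\log(\xi_B\vee k^{-1})$.

For $M\ge1$, let $\psi_M(\xi)=\log((\xi\vee k^{-1})\wedge M)$. This function is monotone, with oscillation $\log(kM)$. By Lemma A.3 and (3.1), almost surely and uniformly in $B$,
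$$\mathrm P_n\psi_M(\xi_B)=\mathrm E\log(\xi_B\wedge M)+o(1).\tag{5.3}$$

Compare $\hat B$ with the tuples of Lemma A.2(ii). Theorem 4.1, (2.5), (5.3), and the strong law give
$$\limsup\mathrm P_n\log(\xi_{\hat B}\vee k^{-1})\le\log(c_0J_0).$$
Applying (5.3) again, we get $\limsup\|\xi_{\hat B}\wedge M\|_0\le c_0J_0$ for every $M$. Here the mean is taken over a fresh pair $(X,Y)$.

Lemma A.5 now shows that, at every design atom $x$, the empirical law of the $x'\hat\beta_s$ converges to the law with density $f(\cdot\mid x)$. The atoms span $\mathbb R^p$, so the empirical measures of $\hat B$ are tight. Any limit $\nu$ has the same projection as $\nu_*$ along every design atom.

It remains to apply a Cramér–Wold argument, as in [12]. Under (b), the two characteristic functions agree on a dense set. Under (a), $\nu$ has an exponential moment, since $p$ linearly independent projections have one. For each $j$, the polynomial
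$$z\longmapsto\int(x'\beta)^j\,d(\nu-\nu_*)$$
vanishes at all design atoms, and hence identically. So $\nu$ and $\nu_*$ have the same moments. In both cases, $\nu=\nu_*$. ∎

*Remark 5.3.* The design condition in (a) holds for count covariates with full support, such as independent Poisson variables.

If the true slopes are distinct, the limiting law of the fitted slopes has exactly $k_0$ atoms. They lie at the true slopes and have masses $\pi_i$. Suppose that positive lower bounds $a_0$ on the proportions and $d_0$ on the distances between slopes are known. Then the least number of balls of radius $d_0/3$ that contain a fraction $1-a_0/2$ of the fitted slopes equals $k_0$ for large $n$, almost surely.

## 6. Two examples

In both examples $r=2$, and $\phi$ is the standard normal density.

**Example 1.** Consider a single regression model with $N(0,\sigma^2)$ errors, under (A). Then (M) holds with $k_*=1$, and $J_2^2=6\sqrt3\,\pi\sigma^2$. By the first paragraph of the proof of Theorem 4.2, (4.1) holds for any design. Under (Z), the criterion with Huber's function therefore selects
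$$\hat k_n\sim\Big(\frac{\sqrt3\,\pi\sigma^2n}{2A_n}\Big)^{1/3}\quad\text{a.s.}$$
The simulations in [3] use $n=120$, $\sigma=1$, and a penalty of about $100$ or more per class. The right side is then below $1.5$, which suggests why the divergence was not seen there.

**Example 2.** Let $p=2$ and $\lambda_*(x,y)=\frac12\phi(y-z)+\frac12\phi(y+z)$. Expanding $\lambda_*^3$ shows that (M) describes four normal regression classes with error variance $1/3$. Their slopes are $1,-1,\frac13,-\frac13$, and their proportions at $z$ are in the ratio
$$1:1:3e^{-4z^2/3}:3e^{-4z^2/3}.$$
The normalizing factor is $w=8\sqrt3\,\pi/(1+3e^{-4z^2/3})$.

If $z$ is uniform on $\{1/m,2/m,\dots,1\}$, Theorem 4.1 gives, for every $m$,
$$\lim_{k\to\infty}k^2e_k^2=\frac{2\pi}{\sqrt3}\,\mathrm E\,\frac1{1+3e^{-4z^2/3}} .$$
If $z$ is uniform on $[0,1]$, Theorem 4.2 shows that $\liminf k^2e_k^2$ is strictly larger than the corresponding right side. The constants of finer and finer grids therefore do not converge to a constant for the continuous design.

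## Appendix

A fractional matching in a finite hypergraph is a nonnegative weighting of the edges with total weight at most one through each vertex.

**Lemma A.1** (Kahn [10]). *For every $m\ge2$ and $\varepsilon>0$ there is $\delta'>0$ with the following property. Suppose that an $m$-uniform hypergraph has a fractional matching of total weight $S$ in which the edges through any two distinct vertices weigh at most $\delta'$ in total. Then it has at least $(1-\varepsilon)S$ pairwise disjoint edges.*

**Lemma A.2.** *Suppose that (A) holds, and let $H$ be as in the proof of Theorem 4.1.*

*(i) Let $B_k$ be $k$-tuples, possibly random but independent of $(X,Y)$. If $\xi_{B_k}\to\xi$ in law on $[0,\infty]$, then $\limsup ke_k\le\|\xi\|_r$.*

*(ii) For $0<\eta<1$, there are $k$-tuples $B_k'$ and a constant $C_\eta\ge1$ such that $\xi_{B_k'}\le T:=C_\eta H(Y)$ for large $k$, and*
$$\limsup\|\xi_{B_k'}\|_r\le(1-\eta)^{-1}\limsup ke_k .$$

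*Proof.* Put $l=\lfloor\eta k/2\rfloor$. Consider the $2l$ hyperplanes with slope zero and intercepts $\pm((l/j)^{1/\delta}-1)$, $1\le j\le l$. Taking $j=\lceil l(1+|y|)^{-\delta}\rceil$ and using the mean value theorem, we see that one of them is within $H(y)/(\delta l)$ of $y$.

Add these hyperplanes to a tuple $B_{k'}$ of size $k'=\lfloor(1-\eta)k\rfloor$, and pad to size $k$. For large $k$, the resulting tuple satisfies
$$\xi_{B_k'}\le\big((k/k')\,\xi_{B_{k'}}\big)\wedge T .$$
Choosing $B_{k'}$ nearly optimal proves (ii).

For (i), apply (2.5). The function $\varphi(\cdot\wedge M)$ is upper semicontinuous and bounded above, so
$$\limsup\mathrm E\varphi(\xi_{B_k'})\le\mathrm E\varphi\big(\xi/(1-\eta)\big)+\mathrm E\big[\varphi(T)\mathbf 1\{T>M\}\big].$$
Also $\varphi(ke_k)\le\mathrm E\varphi(\xi_{B_k'})$, even when $B_k'$ is random. Let $M\to\infty$ and then $\eta\to0$. ∎

**Lemma A.3.** *Suppose that (A) holds and $0<\theta<1$. Almost surely, for large $n$,*
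$$|\mathrm P_n\psi(\xi_B)-\mathrm E\psi(\xi_B)|\le n^{-(1-\theta)/3}(\sup\psi-\inf\psi)$$
*for all tuples $B$ of size at most $n^\theta$ and all bounded continuous monotone functions $\psi$.*

*Proof.* Each set $\{D_B\le t\}$ is a union of at most $n^\theta$ intersections of two half-spaces. By Sauer's lemma, these sets pick out at most $(n+1)^{2(p+1)n^\theta}$ subsets of $n$ points. By the Vapnik–Chervonenkis inequality [13, Theorem 12.5], the probability that some empirical frequency deviates by more than $\varepsilon$ is at most
$$8(n+1)^{2(p+1)n^\theta}e^{-n\varepsilon^2/32}.$$
This is summable for $\varepsilon=n^{-(1-\theta)/3}$. Integration by parts completes the proof. ∎

**Lemma A.4.** *Let $G$ be a distribution function with a positive continuous density $\lambda$. Let $C_k$ be nonempty sets of at most $k$ real numbers, and put*
$$\xi_k(y)=k\min_{c\in C_k}|y-c|,\qquad\zeta_k(y)=k\min_{c\in C_k}|G(y)-G(c)| .$$

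*(i) For every $y$, $\zeta_k(y)\wedge1-(\lambda(y)\xi_k(y))\wedge1\to0$.*

*(ii) Suppose that the intervals of length $1/k$ centered at the points of $G(C_k)$ cover all but $o(1)$ of $[0,1]$. Then $\xi_k(Y)\to V/(2\lambda(Y))$ in law for every random variable $Y$ with a density.*

*Proof.* Part (i) holds because $G$ is strictly increasing and has derivative $\lambda(y)>0$ at $y$.

For (ii), every interval $I\subset[0,1]$ contains at least $k|I|-o(k)$ centers. The same holds for the intervals forming its complement, so $I$ contains $k|I|+o(k)$ centers.

For $0<u\le1/2$, let $S_k$ be the set of points within $u/k$ of a center. Counting centers gives $|S_k\cap I|\le2u|I|+o(1)$. Shrinking the radii from $1/(2k)$ to $u/k$ uncovers at most $(1-2u)|I|+o(1)$ of $I$. Hence $|S_k\cap I|\to2u|I|$.

Approximation by step functions gives $\int_{S_k}g\to2u\int g$ for all $g\in L^1[0,1]$. Since $G(Y)$ has a density, $(Y,\zeta_k(Y))\to(Y,V/2)$ in law. Now apply (i). ∎

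**Lemma A.5.** *Suppose that (A) and (M) hold. Let $B_k$ be a sequence of tuples, with sizes $k\to\infty$, such that $\limsup\|\xi_{B_k}\wedge M\|_r\le c_rJ_r$ for every $M$. Let $G_x$ be the distribution function of $\lambda_*(x,\cdot)$. Put $u_s(x)=G_x(x'\beta_s)$, with order statistics $u_{(j)}(x)$, and*
$$\gamma_k(x)=\sum_{j=1}^{k-1}\Big|u_{(j+1)}(x)-u_{(j)}(x)-\frac1k\Big| .$$
*Then $\mathrm E\gamma_k(X)\to0$. At every $x$ where $\gamma_k(x)\to0$, the empirical law of the $x'\beta_s$ converges to $G_x$.*

*Proof.* Put $\Lambda=\lambda_*(X,Y)$ and $\zeta_k=k\min_s|G_X(Y)-u_s(X)|$. Let $\tilde{\mathrm P}$ have density $\Lambda^{-r}/\mathrm E\Lambda^{-r}$ with respect to $\mathrm P$. This is well defined by (3.2). Under $\tilde{\mathrm P}$, the conditional density of $Y$ is $\lambda_*(X,\cdot)$. So $G_X(Y)$ is uniform given $X$, and $\tilde{\mathrm P}(\zeta_k\le u)\le2u$.

Let $(\Lambda,\xi)$ be any subsequential limit in law of $(\Lambda,\xi_{B_k})$, with $\xi\in[0,\infty]$. The hypothesis gives $\|\xi\|_r\le c_rJ_r$; for $r=0$ we use (3.1) here. Reweight the limit law by $\Lambda^{-r}/\mathrm E\Lambda^{-r}$.

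Under the reweighted law, $\Lambda\xi$ has $r$th mean $\|\xi\|_r/J_r\le c_r$, by (3.2). By Lemma A.4(i), $(\Lambda\xi)\wedge1$ is the limit in law of $\zeta_k\wedge1$ under $\tilde{\mathrm P}$. Hence $\Lambda\xi$ is stochastically at least $V/2$. Since $\varphi$ is strictly increasing and $\|V/2\|_r=c_r$, the two laws coincide. Therefore
$$\tilde{\mathrm P}(\zeta_k\le1/2)\longrightarrow1 .$$

Let $\varepsilon_k(x)$ be the length of the part of $[0,1]$ that is farther than $1/(2k)$ from every $u_s(x)$. We have shown that $\varepsilon_k(X)\to0$ in $\tilde{\mathrm P}$-probability. The measures $\mathrm P$ and $\tilde{\mathrm P}$ are equivalent, so $\mathrm E\varepsilon_k(X)\to0$.

Write $g_j=u_{(j+1)}-u_{(j)}$. The covered length satisfies
$$1-\varepsilon_k\le k^{-1}+\sum_j(g_j\wedge k^{-1}).$$
Consequently,
$$\gamma_k\le2-2\sum_j(g_j\wedge k^{-1})\le2\varepsilon_k+2/k .$$
This proves the first assertion. If $\gamma_k(x)\to0$, then $\max_j|u_{(j)}(x)-j/k|\to0$, which proves the second. ∎

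## References

[1] H. Späth, "Algorithm 39: clusterwise linear regression," *Computing*, vol. 22, pp. 367–373, 1979.

[2] Q. Shao and Y. Wu, "A consistent procedure for determining the number of clusters in regression clustering," *Journal of Statistical Planning and Inference*, vol. 135, pp. 461–476, 2005.

[3] C. R. Rao, Y. Wu, and Q. Shao, "An M-estimation-based procedure for determining the number of regression models in regression clustering," *Journal of Applied Mathematics and Decision Sciences*, vol. 2007, Article ID 37475, 2007.

[4] P. Bryant and J. A. Williamson, "Asymptotic behaviour of classification maximum likelihood estimates," *Biometrika*, vol. 65, pp. 273–281, 1978.

[5] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Transactions on Information Theory*, vol. 28, pp. 139–149, 1982.

[6] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics, vol. 1730, Springer, Berlin, 2000.

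[7] S. Graf and H. Luschgy, "Quantization for probability measures with respect to the geometric mean error," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 136, pp. 687–717, 2004.

[8] A. D. Aydin, "Asymptotics of the quantization problem on metric measure spaces," arXiv:2503.18779, 2025.

[9] G. Boutoille and G. Pagès, "Zador theorem for optimal quantization with respect to Bregman divergences," arXiv:2604.02354, 2026.

[10] J. Kahn, "A linear programming perspective on the Frankl–Rödl–Pippenger theorem," *Random Structures & Algorithms*, vol. 8, pp. 149–157, 1996.

[11] M. Simkin, "The number of $n$-queens configurations," *Advances in Mathematics*, vol. 427, Article 109127, 2023.

[12] J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford, "A sharp form of the Cramér–Wold theorem," *Journal of Theoretical Probability*, vol. 20, pp. 201–209, 2007.

[13] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, New York, 1996.
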